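# The edges of a free additive convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_A$ and $\mu_B$ be compactly supported probability measures on the line, neither a point mass. We describe $\mu_A\boxplus\mu_B$ at every edge of its support at which its Cauchy transform stays bounded. This covers all edges unless an atom of $\mu_A$ and an atom of $\mu_B$ have total mass at least one. No density, power law or univalence is assumed. Two explicit numbers decide between three alternatives: the density vanishes like a square root; the quantiles are asymptotically those of a superposition of the rescaled inputs; or they are asymptotically those of that superposition convolved with a semicircle law of critical variance. For Jacobi measures with continuous positive weights and arbitrary exponents, we find the leading term of the density at the endpoints in all cases. This corrects and sharpens the square-root theorem of Olver and Nadakuditi.

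## 1. Introduction

We determine how a free additive convolution $\mu_C=\mu_A\boxplus\mu_B$ vanishes at the *soft* edges of its support. For compactly supported inputs, these are the edges, inner or outer, at which the Cauchy transform
$$G_C(z)=\int\frac{d\mu_C(t)}{z-t}$$
stays bounded. Throughout, $\mu_A$ and $\mu_B$ are probability measures on $\mathbb R$, and neither is a point mass.

For example, convolve the probability density proportional to $(1-t^2)^\beta$ on $[-1,1]$ with itself. We show that the result vanishes with exponent $1/2$ when $\beta$ is below the golden ratio, with exponent $1/\beta$ at the golden ratio, and with exponent $\beta$ above it.

Olver and Nadakuditi [14, Theorem 2.2] state that a square-root decaying measure convolved with a Jacobi measure is square-root decaying, provided both have univalent Cauchy transforms. Their numerical method for $\boxplus$ rests on this statement. Bao, Erdős and Schnelli [1] proved square-root decay without univalence for power laws with exponents in $(-1,1)$. Moreillon [13] treated several intervals, with the same exponents. Belinschi, Bercovici and Ho [4] located the support for arbitrary inputs.

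For exponents above one the conclusion can fail, so the statement in [14] needs a further hypothesis (Example 5.3). This already follows from Lee and Schnelli [12, Lemma 2.4], who give two-sided bounds for a Jacobi measure convolved with a semicircle law of non-critical variance. Singular behavior is also studied in [6, 9] when one factor is semicircular, and in [5] when one factor is freely infinitely divisible. An unpublished report of Imbert [11] considers Jacobi inputs with exponents above one. We have not been able to consult it in full, and claim no priority for individual power-law cases. Our main contribution is Theorems 2.1 and 2.2(a), which assume no regularity of either input.

### 1.1. Types of edges and the main idea

**Definition 1.1.** A point $b\in\operatorname{supp}\mu_C$ is an *edge* if $\mu_C((b,b'))=0$ for some $b'>b$. It is *soft* if $\xi=G_C(b+)$ is finite and, in the case $\xi=0$, both inputs have compact support.

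Left edges are handled by reflection. By Proposition A.2, $\xi=\infty$ requires an atom of $\mu_A$ and an atom of $\mu_B$ with total mass at least one.

**Definition 1.2.** For nondecreasing functions, $M\approx M'$ means that for every $\varepsilon>0$ and all sufficiently small $\kappa>0$,
$$M(\kappa)\le M'((1+\varepsilon)\kappa)\quad\text{and}\quad M'(\kappa)\le M((1+\varepsilon)\kappa).$$

For distribution functions measured from an edge, this says that the quantiles are asymptotically equal.

The main idea is that near a soft edge the function $v=\xi-G_C(z)$ approximately solves
$$z-b=\Delta v+v^2S(v).$$
Here $\Delta\ge0$, and $S$ is built from a single measure $\nu$ that superposes the inputs. When this equation has a non-real solution, Hurwitz's theorem gives the density. When the solution is nearly real, the density may be far smaller than the error in the equation. We then use an identity for the distribution function whose error is cubic in the density.

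Section 2 states the results, Section 3 derives the local equation, and Section 4 recovers the measure from it. Section 5 specializes to Jacobi measures. The facts we quote are collected in Appendix A.

## 2. Regularity of free convolution at a soft edge

For $j\in\{A,B\}$, let $G_j$ be the Cauchy transform of $\mu_j$ and put $h_j(\omega)=1/G_j(\omega)-\omega$. The subordination functions of Proposition A.1 satisfy
$$G_C=G_A\circ\omega_A=G_B\circ\omega_B,\qquad \omega_A+\omega_B=z+1/G_C.\tag{2.1}$$
Fix a soft edge $b$, and choose $b'$ so that $G_C$ has no zero on $(b,b')$. Both $\omega_j$ are real and increasing there. Put $u_j=\omega_j(b)$. There are two cases.

- If $\xi\ne0$, then (2.1) and monotonicity show that both $u_j$ are finite. Set $\mathcal J=\{A,B\}$ and $Q(y)=-1/y$.
- If $\xi=0$, then one of them, say $u_A$, is infinite. Since $h_A$ is analytic at infinity, $u_B=b+h_A(\infty)$ is finite. Set $\mathcal J=\{B\}$, and let $Q(y)=G_A^{-1}(y)-1/y$ be the $R$-transform of $\mu_A$.

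In both cases $Q$ is analytic near $\xi$ and real on the real axis. Near $b$ in the closed upper half-plane, $G_C$ is continuous and
$$z=\sum_j\omega_j(z)+Q(G_C(z)).\tag{2.2}$$
Sums over $j$ run over $\mathcal J$. In particular $\mu_C$ has a continuous density $\rho=-\pi^{-1}\operatorname{Im}G_C$ near $b$. We write $M(\kappa)=\mu_C([b-\kappa,b])$.

For $j\in\mathcal J$, the measure $\mu_j$ vanishes on an interval to the right of $u_j$. Monotone convergence gives $\xi=\int(u_j-t)^{-1}d\mu_j(t)$, with absolute convergence. Define
$$I_j=\int\frac{d\mu_j(t)}{(u_j-t)^2},\qquad \Delta=\sum_j\frac1{I_j}-Q'(\xi).$$
Lemma 3.1 shows that $I_j<\infty$ and $\Delta\ge0$. Let $\nu_j$ be the image of $\mu_j$ under $t\mapsto s=I_j(u_j-t)$. The measure $d\tau_j=s^{-2}d\nu_j$ has mass $1/I_j$. Put $\nu=\sum_j\nu_j$ and $\tau=\sum_j\tau_j$. Both vanish on some interval $(-\delta_0,0]$. Finally, set
$$S(r)=\int\frac{d\tau(s)}{r+s}+\frac{Q''(\xi)}2,\qquad S_0=S(0+),\qquad \Psi(r)=\Delta r+r^2S(r).$$
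Proposition 3.3 computes these data from the inputs at the largest edge.

**Theorem 2.1.** *At a soft edge $b$, exactly one of the following holds.*

*(i) $\Delta=0$ and $S_0<\infty$. Then $S_0>0$ and $\rho(b-\kappa)\sim\pi^{-1}\sqrt{\kappa/S_0}$ as $\kappa\downarrow0$.*

*(ii) $\Delta>0$. Then $\rho(b-\kappa)=o(\kappa)$ and $M(\kappa)\approx\nu((0,\kappa/\Delta])$.*

*(iii) $\Delta=0$ and $S_0=\infty$. Then $\rho(b-\kappa)=o(\sqrt\kappa)$ and*
$$M(\kappa)\approx M_*(\kappa):=L\,(\mu_*\boxplus\mu_S)\big([b_*-\kappa/T,\,b_*]\big).$$
*Here $L=\nu((0,1])$, $T=\tau((0,1])$, $\mu_*$ is the reflection of $L^{-1}\nu|_{(0,1]}$, $\mu_S$ is the centered semicircle law of variance $L/T$, and $b_*=\max\operatorname{supp}(\mu_*\boxplus\mu_S)$.*

*Thus $\rho(b-\kappa)/\sqrt\kappa$ has a finite limit, which is positive if and only if*
$$\Delta=0\quad\text{and}\quad\int|u_j-t|^{-3}d\mu_j(t)<\infty\ \text{ for all }j\in\mathcal J.$$
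*If $u_j\notin\operatorname{supp}\mu_j$ for all $j\in\mathcal J$, then (i) holds and $\rho(b-\kappa)/\sqrt\kappa$ extends analytically across $\kappa=0$.*

The next theorem gives pointwise asymptotics. Regular variation always refers to the limit at $0+$.

**Theorem 2.2.** *Let $b$ be a soft edge.*

*(a) Let $1<p\le2$. The function $\rho(b-\kappa)$ is regularly varying with index $1/p$ if and only if $\Psi$ is regularly varying with index $p$. In that case $\Delta=0$ and*
$$\rho(b-\Psi(r))\sim\frac{\sin(\pi/p)}{\pi}\,r.$$

*(b) Suppose that $\Delta>0$ and that, on some interval $(0,\delta)$, each $\nu_j$ either vanishes or has a regularly varying density. If $n$ is the density of $\nu$ there, then $\rho(b-\kappa)\sim\Delta^{-1}n(\kappa/\Delta)$.*

**Remark.** Under the hypotheses of [1] or [13, Theorem 2.10], $\int(u-t)^{-2}d\mu_j=\infty$ for every $u\in\operatorname{supp}\mu_j$. The last sentence of Theorem 2.1 therefore recovers their square-root edges. When one factor is freely infinitely divisible, an exact reduction to a semicircular convolution appears in [5]. Part (iii) is an asymptotic counterpart for general pairs.

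## 3. The local equation

For $j\in\mathcal J$ write
$$v=\xi-G_C(z),\qquad v_j=I_j(\omega_j(z)-u_j),\qquad J_j=\int\frac{d\mu_j(t)}{|\omega_j(z)-t|^2},$$
and put $\eta=\operatorname{Im}v$ and $\eta_j=\operatorname{Im}v_j$. On the real axis, $\eta=\pi\rho$.

**Lemma 3.1.** *We have $I_j<\infty$ and $\Delta\ge0$. As $z\to b$ in the closed upper half-plane, $J_j$ is bounded, $\eta_j\asymp\eta$, and*
$$v_j/v\to1,\qquad (z-b)/v\to\Delta.$$
*If $\Delta=0$, then also $\eta_j=(1+o(1))\eta$.*

*Proof.* Let $z\in\mathbb C^+$. Since $\eta=J_j\operatorname{Im}\omega_j$, the imaginary part of (2.2) gives
$$\sum_j1/J_j\ge Q'(\xi)+o(1).$$
Fatou's lemma gives $\limsup1/J_j\le1/I_j$. Hence $\Delta\ge0$, and $1/J_j\to1/I_j$ if $\Delta=0$.

If $\xi\ne0$, the strict Cauchy–Schwarz inequality gives $1/I_k<\xi^{-2}=Q'(\xi)$ for both $k$. If $\xi=0$, the sum has one term and $Q'(0)=\operatorname{Var}\mu_A>0$. In either case $\liminf1/J_j>0$. Thus $J_j$ is bounded, $I_j<\infty$, and $\eta_j/\eta=I_j/J_j$ has the stated properties.

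The functions $(\omega_j-t)^{-1}$ are bounded in $L^2(\mu_j)$ and converge almost everywhere to $(u_j-t)^{-1}$. They therefore converge weakly, and
$$\frac v{v_j}=\frac1{I_j}\int\frac{d\mu_j(t)}{(u_j-t)(\omega_j-t)}\to1.$$
Now (2.2) gives $(z-b)/v\to\Delta$. All these estimates pass to real $z$ by continuity and, for $J_j$, by Fatou's lemma. ∎

Put $E_j(w)=\int(w+s)^{-1}d\tau_j(s)$. Define $q$ by $Q(\xi-v)=Q(\xi)-Q'(\xi)v+v^2q(v)$, so that $S=\sum_jE_j+q(0)$. The relation $G_j(\omega_j)=\xi-v$ reads
$$v=I_jv_j\int\frac{s\,d\tau_j(s)}{v_j+s}=v_j-I_jv_j^2E_j(v_j).\tag{3.1}$$
Substituting in (2.2), we obtain
$$z-b=\Delta v+\sum_jv_j^2E_j(v_j)+v^2q(v).\tag{3.2}$$
Near $b$, these identities hold in $\mathbb C^+$, on $(b,b')$, and at real points where $\eta>0$.

We next show that the quadratic term cannot degenerate.

**Lemma 3.2.** *If $\Delta=0$, then $S_0\in(0,\infty]$ and $\Psi(v(b+\kappa))\sim\kappa$ as $\kappa\downarrow0$.*

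*Proof.* (Step 1) Take $x_0<x_1<x_2$ in $(b,b')$. For $j\in\{A,B\}$ put $p_i=\omega_j(x_i)$. By (A.1), the divided differences of $h_j$ are
$$h_j[p_i,p_l]=\int\frac{d\sigma_j(t)}{(t-p_i)(t-p_l)}.$$
The support of $\sigma_j$ avoids $[p_0,p_2]$. On it, both $(t-p_0)/(t-p_1)$ and $(t-p_0)/(t-p_2)$ are increasing functions of $1/(t-p_0)$. Chebyshev's integral inequality for the measure $(t-p_0)^{-2}d\sigma_j$ gives
$$h_j[p_0,p_1]\,h_j[p_0,p_2]\le h_j[p_0,p_0]\,h_j[p_1,p_2].$$

Let $d^j_{il}=\omega_j[x_i,x_l]>1$. Since $h_j\circ\omega_j=\omega_k-z$ for $k\neq j$, we have $h_j[p_i,p_l]=(d^k_{il}-1)/d^j_{il}$. Multiply the inequalities for $j=A,B$ and take logarithms. With $\ell(d)=-\log(1-1/d)>0$, this yields
$$\sum_{j=A,B}\ell(d^j_{01})\ge\sum_{j=A,B}\big(\ell(d^j_{12})-\ell(d^j_{02})\big).$$

(Step 2) Let $x_0\downarrow b$. An index outside $\mathcal J$ contributes zero on the left and a positive amount on the right, so we may drop it. Fix $x_2$, let $x_1=b+\kappa$ and $v=v(x_1)$, and let $\kappa\downarrow0$. Lemma 3.1 gives $\kappa=o(v)$ and
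$$d^j_{01}\sim\frac v{I_j\kappa},\qquad d^j_{02}-d^j_{12}=\frac{v_j/I_j-\kappa d^j_{12}}{x_2-b}\sim\frac v{I_j(x_2-b)}.$$
The left side of the inequality is thus $O(\kappa/v)$, and the right side is at least $cv$. Hence $\kappa\ge c'v^2$.

(Step 3) Since $v_j\sim v>0$, we have $(v_j+s)/(v+s)\to1$ uniformly on $\operatorname{supp}\tau$. Also
$$\int\frac{d\tau(s)}{r+|s|}=S(r)+O(1).\tag{3.3}$$
So (3.2) gives $\kappa/v^2=S(v)+o(1+|S(v)|)$. With Step 2, this proves both claims. ∎

Let $\Omega=\mathbb C\setminus(-\infty,0]$. For $w$ in a compact subset of $\Omega$ and small $r$, we have $|rw+s|\ge c(r+|s|)$ on $\operatorname{supp}\tau$. This has two consequences as $r\downarrow0$.

- By dominated convergence, $rE_j(rw)\to0$ locally uniformly on $\Omega$.
- If $\Delta=0$, then by (3.3) the families $E_j(rw)/S(r)$ and $\Psi(rw)/\Psi(r)$ are locally bounded on $\Omega$.

**Proposition 3.3.** *Let the inputs have compact support, put $b_j=\max\operatorname{supp}\mu_j$, and suppose $\mu_A(\{b_A\})+\mu_B(\{b_B\})<1$. Let $\xi_j=G_j(b_j+)$ and $\xi_*=\min(\xi_A,\xi_B)$. Let $K_j$ be the inverse of $G_j|_{(b_j,\infty)}$, and put*
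$$g(y)=K_A(y)+K_B(y)-1/y,\qquad 0<y<\xi_*,$$
*extended to $\xi_*$ by continuity when $\xi_*<\infty$. Then $y^2g'(y)$ increases strictly to a limit $\Theta$. The edge $b=\max\operatorname{supp}\mu_C$ is soft, $b=g(\xi)$ and $u_j=K_j(\xi)$. Moreover:*

- *if $\Theta>0$, then $\xi$ is the zero of $g'$ in $(0,\xi_*)$, $u_j>b_j$ for both $j$, and $\Delta=0$;*
- *if $\Theta\le0$, then $\xi=\xi_*$ and $\Delta=-\Theta/\xi^2$.*

*Proof.* We have $y^2g'(y)=1-\sum_j(1+h_j'(K_j(y)))^{-1}$. This increases strictly, because $K_j$ decreases and $h_j'$ decreases strictly on $(b_j,\infty)$ by (A.1).

The function $\omega_j$ maps $(b,\infty)$ onto $(u_j,\infty)$, which avoids $\operatorname{supp}\mu_j$. So $u_j\ge b_j$ and $0<\xi\le\xi_*$, and Proposition A.2 gives $\xi<\infty$. By (2.1), $u_j=K_j(\xi)$ and $b=g(\xi)$. Furthermore $g'(\xi-)=-\Delta\le0$.

If $\xi<\xi_*$, then $g$ is analytic at $\xi$ and $g(G_C(z))=z$ near $b$. Since $b\in\operatorname{supp}\mu_C$, this forces $g'(\xi)=0$, and so $\Theta>0$. If $\xi=\xi_*$, then $\Theta=-\xi^2\Delta\le0$. ∎

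The description of $b$ in this proposition is a form of [4, Theorem 4.5].

## 4. Recovering the measure near the edge

### 4.1. The density

*Proof of Theorem 2.2(a).* Suppose $\Psi$ is regularly varying with index $p>1$. Then $\Delta=0$, and Vitali's theorem gives $\Psi(rw)/\Psi(r)\to w^p$ locally uniformly on $\Omega$.

Fix a small disc in $\mathbb C^+$ centered at $e^{i\pi/p}$. The maps
$$w\mapsto r^{-1}\big(\xi-G_j(u_j+rw/I_j)\big)=w-I_jrw^2E_j(rw)$$
converge to the identity locally uniformly on $\Omega$. For small $r$ they have analytic inverses $\phi_j$ on the disc, and $\phi_j(w)\to w$ uniformly. Put
$$y=\xi-rw,\qquad p_j=u_j+r\phi_j(w)/I_j\in\mathbb C^+,\qquad Z(w)=\sum_jp_j+Q(y).$$
If $\xi=0$, also put $p_A=Q(y)+1/y$. This lies in $\mathbb C^+$ because $G_A(p_A)=y$. In both cases $G_A(p_A)=G_B(p_B)=y$ and $Z=p_A+p_B-1/y$.

The algebra leading to (3.2), together with equicontinuity of the family $E_j(r\,\cdot)/S(r)$, gives
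$$\frac{Z(w)-b}{\Psi(r)}=\frac{\sum_j\phi_j^2E_j(r\phi_j)+w^2q(rw)}{S(r)}=\frac{\Psi(rw)}{\Psi(r)}+o(1)\to w^p.$$
By Hurwitz's theorem there are $w_r\to e^{i\pi/p}$ with $Z(w_r)=b-\Psi(r)$. For small $r$, Proposition A.1(b) then gives $G_C(b-\Psi(r))=\xi-rw_r$. Taking imaginary parts proves the asymptotic formula. Inverting $\Psi$ asymptotically shows that $\rho(b-\kappa)$ is regularly varying with index $1/p$.

Conversely, suppose $\rho(b-\kappa)$ has this property. Potter's bounds give, for a small fixed $\delta$,
$$v(b+\kappa)=\kappa\int_0^\delta\frac{\rho(b-s)\,ds}{s(s+\kappa)}+O(\kappa)\sim\frac{\pi}{\sin(\pi/p)}\,\rho(b-\kappa).$$
Hence $\kappa/v\to0$, so $\Delta=0$. By Lemma 3.2, $\Psi$ is asymptotic to the inverse of $\kappa\mapsto v(b+\kappa)$, which is regularly varying with index $p$. ∎

### 4.2. The distribution function

For $0\le\theta\le\pi$ put $f(\theta)=(\theta-\sin\theta\cos\theta)/\pi$. This function increases from $0$ to $1$, and
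$$f(\pi-\theta)=1-f(\theta),\qquad \min(f,1-f)\asymp\sin^3\theta.\tag{4.1}$$
The next lemma comes from integrating (2.1). Related formulas for the logarithmic potential appear in [10].

**Lemma 4.1.** *At $z=b-\kappa$, for small $\kappa>0$,*
$$M(\kappa)=\sum_j\int\Big(f(\arg(v_j+s))-\mathbf 1_{s<0}\Big)\,d\nu_j(s)+O(\eta^3).$$

*Proof.* For $i\in\{A,B,C\}$ let $U_i(z)=\int\log\frac{z-t}{1+|t|}\,d\mu_i(t)$, a primitive of $G_i$. Then
$$N_i(z):=\int f(\arg(z-t))\,d\mu_i(t)=\pi^{-1}\big(\operatorname{Im}U_i(z)-\operatorname{Im}z\,\operatorname{Re}G_i(z)\big).$$
Let $H$ be a primitive of $yQ'(y)$ near $\xi$ that is real on the real axis. Differentiating (2.2) and multiplying by $y=G_C(z)$ shows that $U_C-\sum_jU_j(\omega_j)-H(y)$ is constant near $b$ in $\mathbb C^+$. Combining this with the imaginary part of (2.2) gives
$$N_C(z)=\sum_jN_j(\omega_j)+\pi^{-1}\big(\operatorname{Im}H(y)-\operatorname{Re}y\,\operatorname{Im}Q(y)\big)+\text{const}.$$
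Taylor expansion about $\operatorname{Re}y$ shows that the middle term is $O(\eta^3)$.

The function $N_i$ is continuous at each real $x$ that is not an atom of $\mu_i$, with value $\mu_i((x,\infty))$. Near $b$, the measure $\mu_C$ has no atoms, and $\omega_j(x)$ is not an atom of $\mu_j$ because $J_j$ is bounded. So the identity extends to the real axis. Subtract its values at $b-\kappa$ and at $b$. ∎

**Lemma 4.2.** *Let $\kappa_n,r_n\to0+$ with $v(b-\kappa_n)/r_n\to-a<0$. Suppose that $\Psi(r_nw)/\Psi(r_n)\to\Psi_\infty(w)$ locally uniformly on $\Omega$. Suppose also that $\Psi_\infty$ extends analytically, with real values, across an interval around $-a$, and that $\Psi_\infty'(-a)>0$. Then for every $\varepsilon>0$ and all large $n$,*
$$\nu((0,(a-\varepsilon)r_n])\le M(\kappa_n)\le\nu((0,(a+\varepsilon)r_n]).$$

*Proof.* We drop the index $n$. It suffices to treat small $\varepsilon$. Let $W=((a-\varepsilon)r,(a+\varepsilon)r]$. By Lemma 3.1, $v_j=-ar+o(r)$.

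If $\eta=0$, then the $v_j$ are real, and Lemma 4.1 gives $M(\kappa)=\sum_j\nu_j((0,-v_j))$. The claim follows. We may therefore assume $\eta>0$. The plan is to bound the contribution from outside $W$, and then to show that the contribution from $W$ is larger.

(Step 1) Put $D=\Psi(r)/r$. We have $D\ge cr$, by Lemma 3.2 if $\Delta=0$ and trivially otherwise. By (3.3), $\int r(r+|s|)^{-1}d\tau=O(D)$.

Apply Stieltjes inversion to $\Psi(rw)/(w^2\Psi(r))$. It shows that the measures $\tau(r\,\cdot)/D$ tend vaguely to zero near $a$. Fix $\delta\in(0,a/2)$ with $\tau(r[a-\delta,a+\delta])=o(D)$, and let $\varepsilon<\delta$. Outside $r[a-\delta,a+\delta]$ we have $|v_j+s|\ge c(r+|s|)$. Outside $W$ we have $|v_j+s|\ge\varepsilon r/2$. Hence, for large $n$,
$$\int_{W^c}\frac{d\nu_j(s)}{|v_j+s|^3}\le\frac{CD}r,\tag{4.2}$$
with $C$ independent of $\varepsilon$.

(Step 2) Put $Y_j=\int_W|v_j+s|^{-2}d\nu_j$. The imaginary part of (3.2) is
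$$\sum_j\eta_jY_j=\Delta\eta+\sum_j\eta_j\Big[\tau_j(W)+\int_{W^c}\Big(1-\frac{s^2}{|v_j+s|^2}\Big)d\tau_j\Big]+\operatorname{Im}(v^2q(v)).$$
Here $\tau_j(W)=o(D)$, and the last term is $\eta(-2arq(0)+o(D))$. By (4.2), replacing $v_j$ with $-ar$ changes the integral by $o(D)$.

We may also replace $\eta_j$ with $\eta$ on the right, at a cost $o(\eta D)$. Indeed, for fixed $\varepsilon$ the integrand is $O(r/(r+|s|))$. If $\Delta=0$, the bracket is thus $O(D)$, and $\eta_j\sim\eta$. If $\Delta>0$, the bracket is $o(1)=o(D)$.

The right side is therefore $\eta(\Psi_W'(-ar)+o(D))$, where $\Psi_W$ is $\Psi$ with $\tau$ restricted to $W^c$. The functions $\Psi_W(rw)/\Psi(r)$ converge to $\Psi_\infty$ on $\Omega$ and are bounded in a disc around $-a$. Vitali's theorem gives
$$\sum_j\eta_jY_j=\eta D\big(\Psi_\infty'(-a)+o(1)\big).\tag{4.3}$$

(Step 3) Let $\theta_j=\arg(v_j+s)$, so that $\sin\theta_j=\eta_j/|v_j+s|$. Lemma 4.1, (4.1) and (4.2) give
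$$M(\kappa)=\nu((0,(a-\varepsilon)r])+\sum_j\int_Wf(\theta_j)\,d\nu_j+R,\qquad |R|\le\frac{C\eta^3D}r.$$
On $W$ we have $|v_j+s|\le2\varepsilon r$. By (4.1) and (4.3),
$$\sum_j\int_W\min\big(f(\theta_j),1-f(\theta_j)\big)\,d\nu_j\ge\frac{c}{\varepsilon r}\sum_j\eta_j^3Y_j\ge\frac{c'\eta^3D}{\varepsilon r}.$$
The constants do not depend on $\varepsilon$, so the last quantity exceeds $|R|$ when $\varepsilon$ is small. Then $\sum_j\int_Wf(\theta_j)\,d\nu_j+R$ lies between $0$ and $\nu(W)$. ∎

### 4.3. The three alternatives

*Proof of Theorem 2.1.* (Step 1: case (i)) Lemma 3.2 gives $S_0>0$, so $\Psi(r)\sim S_0r^2$. Apply Theorem 2.2(a) with $p=2$.

(Step 2: case (ii)) Lemma 3.1 gives $v(b-\kappa)=-\kappa/\Delta+o(\kappa)$, so $\rho(b-\kappa)=o(\kappa)$. Lemma 4.2 applies to any sequence $\kappa_n\to0+$, with $r_n=\kappa_n/\Delta$, $a=1$ and $\Psi_\infty(w)=w$. This proves (ii).

(Step 3: analyticity) Suppose $u_j\notin\operatorname{supp}\mu_j$ for all $j\in\mathcal J$. Then $\nu$ vanishes near $0$, so $S_0<\infty$. Case (ii) is impossible because $M(\kappa)>0$, so (i) holds. By (3.1) and (3.2), $z-b=S_0v^2+\cdots$ is a convergent real power series in $v$. Hence $v$ is a convergent real power series in $\sqrt{z-b}$. Only its odd terms contribute to $\rho$, which proves the last assertion of the theorem.

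From now on, $\Delta=0$ and $S_0=\infty$.

(Step 4: the density in case (iii)) Consider points $z=b-\kappa$ with $\eta>0$, and put $P_j=\int s|v_j+s|^{-2}d\tau_j$. By (3.1), $\operatorname{Im}(v_j/v)=|v_j/v|^2I_j\eta_jP_j$. Equation (2.2) reads
$$-\frac\kappa v=\sum_j\frac{v_j}{I_jv}-Q'(\xi)+vq(v).$$
Taking imaginary parts and dividing by $\eta$ gives
$$\kappa/|v|^2=\sum_j(1+o(1))P_j+O(1).$$
Each $P_j$ is bounded below. Since $S_0=\infty$, Fatou's lemma shows that at least one of them tends to infinity. Thus $\eta\le|v|=o(\sqrt\kappa)$.

(Step 5: the data of the model) Let $t_0=L/T$. The measure $\mu_*$ has $0$ in its support but no atom there, and $\int x^{-2}d\mu_*=1/t_0$. So $G_{\mu_*}(0+)<t_0^{-1/2}$, which is the value of $G_{\mu_S}$ at its right endpoint.

Apply Proposition 3.3 to $\mu_*\boxplus\mu_S$. Here $g(y)=G_{\mu_*}^{-1}(y)+t_0y$, so $\Theta=0$. The point $u_j$ is $0$ for $\mu_*$ and lies outside the support for $\mu_S$. Marking the data of the edge $b_*$ with tildes, we obtain, for small $r$,
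$$\tilde\Delta=0,\qquad \tilde\nu((0,r/t_0])=\nu((0,r])/L,\qquad \tilde\Psi(r/t_0)\sim\Psi(r)/T.\tag{4.4}$$

(Step 6: a common scaling limit) Suppose that $M(\kappa_n)>M_*((1+\varepsilon)\kappa_n)$ for some $\varepsilon>0$ and some $\kappa_n\to0$. Choose $r_n\to0$ with $\Psi(r_n)=\kappa_n$. Along a subsequence, $\Psi(r_nw)/\kappa_n\to\Psi_\infty(w)$ locally uniformly on $\Omega$.

Since $S(r)\sim\int_{s>0}(r+s)^{-1}d\tau$, the function $\Psi_\infty(w)/w$ is nondecreasing and $\Psi_\infty(w)/w^2$ is nonincreasing for $w>0$. Also $\Psi_\infty(1)=1$. So $\Psi_\infty$ is an increasing homeomorphism of $(0,\infty)$.

Let $\lambda_n$ be the image of $\mu_C/(r_n\kappa_n)$ under $t\mapsto(b-t)/\kappa_n$. Then
$$V_n(\zeta):=\frac{v(b+\kappa_n\zeta)}{r_n}=\int\frac{\zeta\,d\lambda_n(s)}{s(s+\zeta)}.$$
By Lemma 3.2 and monotonicity, $V_n\to\Psi_\infty^{-1}$ on $(0,\infty)$. The part of the integral over $s<0$ is $O(\kappa_n/r_n)=o(1)$ for bounded $\zeta$. Taking $\zeta=1$ therefore bounds $\int_{s>0}(s(s+1))^{-1}d\lambda_n$.

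It follows that $V_n$ is locally bounded on $\Omega$, and converges there to a nonconstant function $V$ that preserves $\mathbb C^+$. By the identity theorem, $\Psi_\infty\circ V=\mathrm{id}$ on $\Omega$. The measures $\lambda_n$ converge vaguely on $(0,\infty)$ to a measure $\lambda$ determined by $V$. Since $\lambda_n((0,s])\le Cs(1+s)$, no mass is lost at $0$, and
$$M(\kappa_ns)/(r_n\kappa_n)\to\lambda((0,s])\tag{4.5}$$
at all continuity points.

Apply the same argument to the edge $b_*$, with scales $r_n/t_0$ and $\kappa_n/T$. By (4.4) it produces the same $\Psi_\infty$, $V$ and $\lambda$. Since $t_0T=L$, (4.5) also holds with $M_*$ in place of $M$.

(Step 7: comparison) By monotonicity, we reach a contradiction if we find $1<s_1<s_2<1+\varepsilon$ such that $M(\kappa_ns_1)\le M_*(\kappa_ns_2)$ along a subsequence. If $\lambda((1,1+\varepsilon))>0$, this follows from (4.5).

Otherwise $V$ extends analytically across $(-1-\varepsilon,-1)$, with real values and positive derivative. It takes no positive value there, because $\Psi_\infty\circ V=\mathrm{id}$ and $\Psi_\infty>0$ on $(0,\infty)$. Being strictly increasing, it is negative there. Its local inverses continue $\Psi_\infty$ as Lemma 4.2 requires.

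Take a nondegenerate compact interval $K\subset(1,1+\varepsilon)$, so that $\lambda_n(K)\to0$. By Vitali's theorem, the part of $V_n(-s)$ coming from outside $K$ converges to $V(-s)$ for $s$ in the interior of $K$. The boundary values of the remaining part tend to zero in measure, by the weak-type inequality. Along a subsequence, therefore, $V_n(-s)\to V(-s)$ for almost every $s\in K$. The same holds for the model.

Choose $s_1<s_2$ at which both sequences converge. Put $a_i=-V(-s_i)$, so that $0<a_1<a_2$, and let $\bar a=(a_1+a_2)/2$. Lemma 4.2 for the two edges, together with (4.4), gives
$$M(\kappa_ns_1)\le\nu((0,\bar ar_n])\le M_*(\kappa_ns_2)$$
for large $n$. This is the required contradiction. Exchanging $M$ and $M_*$ in Steps 6 and 7 gives the other inequality, so $M\approx M_*$. ∎

*Proof of Theorem 2.2(b).* Let $r=\kappa/\Delta$, and let $n_j$ be the density of $\nu_j$ near $0$. By Theorem 2.1(ii), some $n_j$ is not identically zero. The uniform convergence theorem shows that this $n_j$ is bounded below on $[r/2,2r]$. If $\eta$ were zero, $-v_j$ would be a point of that interval and $J_j$ would be infinite. So $\eta>0$, and (4.3) gives $\sum_j\eta_jY_j\sim\Delta\eta$.

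Since $v_j=-r+o(r)$, we have $\int_W\eta_j|v_j+s|^{-2}ds\to\pi$. Hence $\eta_jY_j=\pi n_j(r)(1+O(\varepsilon)+o(1))$. Sum over $j$ and let $\varepsilon\downarrow0$. ∎

## 5. Jacobi measures

We now consider
$$d\mu_j=\psi_j(t)(t-a_j)^{\alpha_j}(b_j-t)^{\beta_j}\,dt\quad\text{on }[a_j,b_j],\tag{5.1}$$
where $\alpha_j,\beta_j>-1$ and $\psi_j$ is continuous and strictly positive on $[a_j,b_j]$. We use the notation of Proposition 3.3.

Let $\beta$ be the least $\beta_j$ among the indices with $\xi_j=\xi_*$. If $\Theta\le0$, these are exactly the indices with $u_j=b_j$, and $I_j<\infty$ forces $\beta>1$. In that case put
$$\Lambda=\sum_{j:\ \xi_j=\xi_*,\ \beta_j=\beta}\psi_j(b_j)(b_j-a_j)^{\alpha_j}I_j^{-\beta-1}.$$

**Theorem 5.1.** *For inputs of the form (5.1), $\mu_C$ is supported on an interval $[a,b]$. Its density is continuous, and is positive and real analytic on $(a,b)$. The leading term of $\rho(b-\kappa)$ is as follows.*

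| Condition | Leading term |
|---|---|
| $\Theta>0$ (always the case if $\beta\le1$) | $\dfrac1\pi\sqrt{2\kappa/g''(\xi)}$ |
| $\Theta=0,\ \beta>2$ | $\dfrac1\pi\sqrt{\kappa/S_0}$ |
| $\Theta=0,\ \beta=2$ | $\dfrac1\pi\sqrt{\dfrac{2\kappa}{\Lambda\log(1/\kappa)}}$ |
| $\Theta=0,\ 1<\beta<2$ | $\dfrac{\sin(\pi/\beta)}\pi\Big(\dfrac{\kappa\sin(\pi(\beta-1))}{\pi\Lambda}\Big)^{1/\beta}$ |
| $\Theta<0$ | $\Lambda\,\Delta^{-\beta-1}\kappa^\beta$ |

*The endpoint $a$ is described by reflection.*

*Proof.* (Step 1: the edges) If $\Theta>0$, apply Theorem 2.1(i). Comparing $z=g(\xi-v)$ with (3.2) gives $S_0=g''(\xi)/2$.

If $\Theta\le0$, then $\nu$ has density $n(s)\sim\Lambda s^\beta$. The last row is Theorem 2.2(b). For $\Theta=0$, the density of $\tau$ is asymptotic to $\Lambda s^{\beta-2}$. So $S_0<\infty$ if $\beta>2$, while
$$S(r)\sim\Lambda\log\frac1r\quad(\beta=2),\qquad S(r)\sim\frac{\pi\Lambda\,r^{\beta-2}}{\sin(\pi(\beta-1))}\quad(1<\beta<2).$$
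The three middle rows follow from Theorem 2.2(a) by solving $\kappa=r^2S(r)$.

(Step 2: the interior) Let $a$ and $b$ be the extreme points of $\operatorname{supp}\mu_C$. Since the inputs have no atoms, Proposition A.2 shows that $G_C$ is finite on $\mathbb R$. Suppose $y=G_C(x)$ is real for some real $x$. We show that $x\notin(a,b)$.

If both $\omega_j(x)$ are finite, then (A.2) shows that both $J_j$ are bounded near $x$. If $\omega_A(x)=\infty$, then $\omega_B(x)$ is finite, $y=0$ and $\omega_AG_C\to1$, so $J_B$ is bounded. The case $\omega_B(x)=\infty$ is symmetric.

For each finite $u=\omega_j(x)$, the point $u$ is real because $y$ is. Fatou's lemma gives $\int(u-t)^{-2}d\mu_j<\infty$, so $u\notin(a_j,b_j)$. Weak convergence in $L^2(\mu_j)$ gives $y=\int(u-t)^{-1}d\mu_j\ne0$. Hence both $\omega_j(x)$ are finite.

By reflection we may assume $y>0$. Then $\omega_j(x)\ge b_j$, $y\le\xi_*$ and $x=g(y)$. The first inequality in (A.2) and Fatou's lemma give $g'(y-)\le0$. By Proposition 3.3, $y\le\xi$ and $x\ge g(\xi)=b$.

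Thus $\rho>0$ on $(a,b)$, and analyticity follows from Proposition A.1(d). ∎

**Remark.** The univalence statement and the sign test of [14] hold for all exponents, as standard consequences of subordination. Suppose $G_A$ and $G_B$ are injective on $\mathbb C^+$, and define $g$ using their inverses. Then $g(G_C(z))=z$, so $G_C$ is injective on $\mathbb C^+$. By Proposition A.1(b), a point $y\in G_A(\mathbb C^+)\cap G_B(\mathbb C^+)$ lies in $G_C(\mathbb C^+)$ exactly when $\operatorname{Im}g(y)>0$.

### 5.1. Examples

Let $\mu_\beta$ have density $\rho_\beta(t)$ proportional to $(1-t^2)^\beta$ on $[-1,1]$. For $\beta>1$, beta integrals give
$$\xi_\beta=\int\frac{d\mu_\beta}{1-t}=\frac{2\beta+1}{2\beta},\qquad I_\beta=\int\frac{d\mu_\beta}{(1-t)^2}=\frac{2\beta+1}{2(\beta-1)}.$$

**Example 5.2.** For $\mu_\beta\boxplus\mu_\beta$ with $\beta>1$,
$$\Theta=1-\frac{2\xi_\beta^2}{I_\beta}=\frac{1+\beta-\beta^2}{\beta^2}.$$
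This gives the transition at the golden ratio described in the introduction. For $\beta=5/2$ we find $b=7/6$, $\Delta=11/36$ and
$$\rho(7/6-\kappa)\sim\frac{16}{5\pi}\Big(\frac{36}{11}\Big)^{7/2}\kappa^{5/2}.$$
A remark in [14] reports apparently linear decay for the self-convolution of a Jacobi measure with exponents $5/2$. By Theorem 5.1, linear decay never occurs for inputs of the form (5.1).

**Example 5.3.** Convolve $\mu_\beta$, where $\beta>1$, with the semicircle law of variance $t_0\le1/I_\beta$. Then $\xi=\xi_\beta$ and $\Delta=1/I_\beta-t_0$. The edge exponent is $\beta$ if $t_0<1/I_\beta$. It is $1/\beta$ if $t_0=1/I_\beta$ and $\beta<2$. So every exponent in $(1/2,1)\cup(1,\infty)$ occurs.

These inputs satisfy the hypotheses of [14, Theorem 2.2]. Indeed, $zG_{\mu_\beta}'(z)=\int t\rho_\beta'(t)(z-t)^{-1}dt$ has positive imaginary part on $\mathbb C^+$. Hence $G_{\mu_\beta}\circ\exp$ is injective on the convex strip $0<\operatorname{Im}w<\pi$, and $G_{\mu_\beta}$ is univalent.

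## 6. Extensions

Three related questions are not settled here.

- Edges with $\xi=\infty$, and edges with $\xi=0$ for unbounded inputs, are outside Definition 1.1.
- At a zero of the density inside the support, the analogue of $\tau$ may charge both sides of the origin. Lemma 3.2 then does not apply.
- The recovery algorithm of [14] expands the density against a square-root weight. Proposition 3.3 and Theorem 5.1 supply the endpoint and the leading behavior in the other regimes, but we have not analyzed the resulting schemes.

## Appendix A. Properties of Cauchy transforms and subordination functions

Since $\mu_j$ is not a point mass, there are a real $c_j$ and a nonzero positive measure $\sigma_j$ with
$$h_j(\omega)=c_j+\int\Big(\frac1{t-\omega}-\frac t{1+t^2}\Big)d\sigma_j(t).\tag{A.1}$$
The measure $\sigma_j$ vanishes on every open interval that avoids $\operatorname{supp}\mu_j$ and the zeros of $G_j$.

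Subordination is due to Voiculescu [15] and Biane [7], and its fixed-point form to Belinschi and Bercovici [3]. We quote (a)–(c) below from [4, Theorem 4.1 and Proposition 4.3], and (d) from [2].

**Proposition A.1.**

*(a) There are analytic maps $\omega_A,\omega_B:\mathbb C^+\to\mathbb C^+$ satisfying (2.1). These maps and $G_C$ extend continuously to $\mathbb C^+\cup\mathbb R$, with values in the Riemann sphere.*

*(b) For every $z\in\mathbb C^+\cup\mathbb R$, with at most one real exception, $\omega_A(z)$ is the Denjoy–Wolff point of $p\mapsto z+h_B(z+h_A(p))$. In particular, for such $z$, if $p_A,p_B\in\mathbb C^+$ satisfy $G_A(p_A)=G_B(p_B)=y$ and $z=p_A+p_B-1/y$, then $G_C(z)=y$.*

*(c) On an open interval that avoids $\operatorname{supp}\mu_C$ and the zeros of $G_C$, each $\omega_j$ is finite and real, with values outside $\operatorname{supp}\mu_j$.*

*(d) The density of $\mu_C$ is real analytic near each real point at which $G_C$ is finite and non-real.*

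In (c) we have $\omega_j'>1$, because $\omega_j-z=h_k\circ\omega_k$ preserves $\mathbb C^+$, where $k\ne j$.

**Proposition A.2.** *With $J_j=\int|\omega_j-t|^{-2}d\mu_j$ and $\{j,k\}=\{A,B\}$, we have on $\mathbb C^+$*
$$\frac{|G_C|^2}{J_A}+\frac{|G_C|^2}{J_B}>1,\qquad J_j\le C|G_C|^2(1+|\omega_k|^2).\tag{A.2}$$
*Suppose $G_C(x)=\infty$ at a real point $x$, and that either $x$ is an edge or both inputs have compact support. Then both $\omega_j(x)$ are real and $\mu_A(\{\omega_A(x)\})+\mu_B(\{\omega_B(x)\})\ge1$.*

*Proof.* By (2.1),
$$\frac{|G_C|^2}{J_j}=\frac{\operatorname{Im}\omega_j}{\operatorname{Im}\omega_A+\operatorname{Im}\omega_B-\operatorname{Im}z}.$$
This gives the first inequality. The second follows because (A.1) gives $\operatorname{Im}\omega_j\ge\operatorname{Im}h_k(\omega_k)\ge c\operatorname{Im}\omega_k/(1+|\omega_k|^2)$.

If $G_C(x)=\infty$, then $\omega_A+\omega_B\to x$. Both $\omega_j(x)$ are finite, by monotonicity at an edge, or because $G_j(\infty)=0$ for compact support. They are real since $G_j(\omega_j)\to\infty$. For every neighborhood $U$ of $\omega_j(x)$, the Cauchy–Schwarz inequality gives $|G_C|\le(J_j\mu_j(U))^{1/2}+O(1)$. Hence $\limsup|G_C|^2/J_j\le\mu_j(\{\omega_j(x)\})$, and (A.2) finishes the proof. ∎

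We also use the following classical facts.

- Locally uniform convergence of Pick functions implies vague convergence of their representing measures. The representing measure vanishes on any interval across which the function extends with real values.
- For a finite positive measure $\lambda$, the set $\{x:|G_\lambda(x+i0)|>\varepsilon\}$ has Lebesgue measure at most $C\lambda(\mathbb R)/\varepsilon$. This is the weak-type inequality.
- Regularly varying functions satisfy the uniform convergence theorem and Potter's bounds. One of index $p>0$ has an asymptotic inverse of index $1/p$ [8, Section 1.5].
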